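# THE INVERSE k-MAX FEEDBACK SET PROBLEM AND SHORTEST DISJOINT CYCLES IN DIGRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inverse $k$-max problem asks for a cheapest change of weights after which a given feasible set minimizes the $k^{th}$ largest weight. We study it when the feasible sets are the feedback arc sets or the feedback vertex sets of an arbitrary digraph. We show that the problem is $W[1]$-hard with parameter $k$, and that it can be solved exactly in polynomial time for every fixed $k$. For every fixed $k$, the same method finds in polynomial time $k$ vertex-disjoint, or $k$ arc-disjoint, directed cycles of minimum total cost in any digraph with nonnegative arc costs. This extends the algorithm of Reed, Robertson, Seymour and Thomas from existence to optimization, and it is the directed counterpart of a theorem of Bentert et al.

**Keywords:** Inverse optimization, $k$-max, feedback set, disjoint directed cycles, polynomial algorithms.

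**MSC:** 90C27, 05C20, 05C85, 68Q27.

## 1. INTRODUCTION

In an inverse optimization problem, a feasible solution is prescribed, and the data must be changed as cheaply as possible so that this solution becomes optimal. The subject began with the work of Burton and Toint [1] on shortest paths. Ahuja and Orlin [2] treated linear programs, Guan and Zhang [3] treated bottleneck objectives, and Heuberger [4] gave a survey.

The $k$-max objective of Gorski and Ruzika [5] evaluates a set by its $k^{th}$ largest weight. Nhan, Nguyen, Hung and Toan [6] introduced its inverse problem for an explicit list of feasible sets, and asked for algorithms for families that cannot be listed. The main task is then to buy a cheapest set that meets every feasible set at least $k$ times. For spanning trees this is the minimum $(k+1)$-cut problem, which is polynomial for fixed $k$ [7, 8]. Cong, Xu and Zhao [9] recently extended the tree-packing approach to classes of matroids. We consider the feedback sets of a digraph, for the following reasons.

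1. Finding a smallest feedback set is NP-hard [10], but the forward $k$-max problem is fixed-parameter tractable by the algorithm of Chen, Liu, Lu, O'Sullivan and Razgon [11]. The inverse problem leads to a different question: find a cheapest subdigraph that cannot be made acyclic by fewer than $k$ deletions.

2. For arcs of planar digraphs, this question asks for $k$ arc-disjoint cycles of minimum total cost, by the Lucchesi–Younger theorem [12]. In general digraphs the two problems differ. Reed, Robertson, Seymour and Thomas [13] showed that the *existence* of $k$ disjoint directed cycles can be decided in polynomial time for fixed $k$. They separate digraphs with a small feedback set from digraphs in which the answer is always yes, so the cost is not controlled in the second case.

3. Bentert et al. [14] found $k$ disjoint cycles of minimum total length in *undirected* graphs in polynomial time for fixed $k$. In digraphs one cannot simply guess a few vertices and join them, because finding two disjoint paths with given ends is NP-complete [15]. We know of no earlier polynomial algorithm for the directed minimum-cost problem, even for $k=2$.

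For every fixed $k$ and arbitrary digraphs, we solve in polynomial time both the inverse $k$-max feedback set problem (Theorem 12) and the minimum-cost disjoint cycles problem with nonnegative costs (Theorem 14). The degrees of the polynomials grow quickly with $k$.

The proof has three parts. We first compute auxiliary lengths under which an optimal solution is only a bounded number of times longer than a shortest cycle. A bounded number of distance balls then divides the digraph into cells, in each of which the solution is shorter than every cycle. Finally, each cell is searched as if it were acyclic.

Several tools are borrowed. The search adapts the pebbling game of Fortune, Hopcroft and Wyllie [15] for acyclic digraphs, and tokens that share the cost of an arc appear in Feldman and Ruhl [16]. Lemma 4 extracts a certificate from the branching algorithm of [11]. Cutting along distance balls is a standard technique, used for feedback sets by Seymour [17]. Guiding an exact enumeration by a fractional packing problem is in the spirit of Thorup [8].

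Section 2 states the problem, reduces it to a subdigraph problem and proves hardness. Section 3 develops the algorithm and applies it to disjoint cycles and paths.

## 2. PROBLEM SETTING AND COMPLEXITY

Let $D=(V,A)$ be a loopless digraph with $n$ vertices and $m\ge1$ arcs. Parallel arcs are allowed. Paths and cycles are directed, and a path may be a single vertex. We identify an arc set $H$ with the digraph $(V,H)$. Its *feedback number* $\tau(H)$ is the least number of arcs whose deletion makes it acyclic. For a function $x$ on arcs, we write $x(H)=\sum_{e\in H}x(e)$. All numerical data are rational.

The ground set $E$ is $A$ in the *arc version* and $V$ in the *vertex version*. The family $\mathcal F$ consists of all subsets of $E$ that meet every cycle. Given positive weights $w$, let $K(F)$ be the $k^{th}$ largest weight in $F$, with $K(F)=0$ if $|F|<k$.

We are given $F_0\in\mathcal F$, unit costs $c\ge0$, and bounds $\bar p\geq0$ and $0\le\bar q<w$. The modified weights are $\widetilde w=w+p-q$, and $\widetilde K$ is the corresponding objective. The *inverse $k$-max feedback set problem* asks for $p$ and $q$ such that

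i) $\widetilde K(F_0)\le\widetilde K(F)$ for all $F\in\mathcal F$;

ii) $0\le p\le\bar p$ and $0\le q\le\bar q$;

iii) $\sum_{e\in E}c(e)(p(e)+q(e))$ is minimum subject to i) and ii).

We assume $|F_0|\ge k$, as otherwise no change is needed. The following is the criterion of [6] in threshold form.

**Theorem 1.** *The set $F_0$ is optimal for $\widetilde w$ if and only if there is a number $t>0$ such that*

*(a) at most $k-1$ elements of $F_0$ have $\widetilde w(e)>t$;*

*(b) every $F\in\mathcal F$ has at least $k$ elements in $H_t:=\{e:\widetilde w(e)\ge t\}$.*

*In the arc version, (b) means that $\tau(H_t)\ge k$. In the vertex version, it means that every feedback vertex set of $D[H_t]$ has at least $k$ vertices.*

*Proof.* Condition (a) says that $\widetilde K(F_0)\le t$, and (b) says that $\widetilde K(F)\ge t$ for all $F$. This proves sufficiency. For necessity, take $t=\widetilde K(F_0)$. The sets $F\cap H_t$ with $F\in\mathcal F$ are exactly the feedback sets of the subdigraph given by $H_t$, which proves the last statements. $\square$

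We are thus led to the following problem.

**Problem $(S_k)$.** Given a digraph with arc costs $\gamma\ge0$, find an arc set $H$ with $\tau(H)\ge k$ and minimum $\gamma(H)$, or report that none exists.

To handle vertices we use the *split digraph*. It has a *vertex arc* $v^-v^+$ for each $v\in V$ and an arc $u^+v^-$ for each $uv\in A$. Its cycles correspond to those of $D$, and they are arc-disjoint exactly when the corresponding cycles of $D$ are vertex-disjoint. Every cycle through $u^+v^-$ also uses $v^-v^+$. Hence the vertex arcs of a set $W\subseteq V$, together with all arcs $u^+v^-$, have feedback number equal to the minimum size of a feedback vertex set of $D[W]$.

**Proposition 2.** *Either version of the inverse problem reduces in polynomial time to at most $3|E|$ instances of $(S_k)$.*

*Proof.* For $t>0$, call a pair of sets
$$S^-\subseteq\{e\in F_0:w(e)-\bar q(e)\le t<w(e)\},\qquad S^+\subseteq\{e\in E:w(e)<t\le w(e)+\bar p(e)\}$$
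*admissible* if at most $k-1$ elements of $F_0\setminus S^-$ have $w(e)>t$, and every $F\in\mathcal F$ has at least $k$ elements in $S^+\cup\{e:w(e)\ge t\}$. Setting all weights in $S^-\cup S^+$ to $t$ then satisfies (a) and (b). Let $C(t)$ be the least cost of such a modification.

Conversely, let $\widetilde w$ satisfy the bounds and conditions (a) and (b) at $t$. Then
$$S^-=\{e\in F_0:\widetilde w(e)\le t<w(e)\},\qquad S^+=\{e\in E:w(e)<t\le\widetilde w(e)\}$$
form an admissible pair, and $\widetilde w$ costs at least as much as this pair.

Put $\mathcal B=\{w(e),\,w(e)+\bar p(e),\,w(e)-\bar q(e):e\in E\}$. If $t=\widetilde K(F_0)$ is not in $\mathcal B$, it lies between consecutive points $t'<t''$ of $\mathcal B$. Giving $S^-\cup S^+$ any common weight $\theta\in[t',t'']$ respects the bounds and satisfies (a) and (b) at $\theta$. The cost is affine in $\theta$, so one endpoint is at least as good as $t$. The optimum is therefore $\min_{t\in\mathcal B}C(t)$.

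For fixed $t$, the two sets can be chosen independently. A cheapest $S^-$ is found by sorting. To find $S^+$, delete the elements with $w(e)+\bar p(e)<t$ and solve $(S_k)$ with $\gamma(e)=c(e)\max\{0,t-w(e)\}$. In the vertex version, use the split digraph and give the arcs $u^+v^-$ cost zero. $\square$

We inspect all points of $\mathcal B$ because a threshold cost need not be convex. This happens even with disjoint feasible sets, contrary to [6, Proposition 6]. Take $k=1$, feasible sets $F_0=\{e_1,e_2\}$ and $F_1=\{e_3,e_4\}$, weights $5,1,1,2$, unit costs $1,1,1,2$, and nonbinding bounds. On $[2,5]$ the cost is $5-t+\min\{t-1,2t-4\}$, which takes the values $3,4,4$ at $t=2,3,4$.

**Theorem 3.** *Both versions of the inverse problem are NP-hard when $k$ is part of the input, and $W[1]$-hard with parameter $k$.*

*Proof.* We reduce from Clique [10, 18]. Given a graph $G$, replace every edge by two opposite arcs. Give each vertex $w=c=\bar p=1$ and $\bar q=0$. Add $k$ isolated vertices of fixed weight $2$, and let $F_0$ consist of all vertices.

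Then $\widetilde K(F_0)=2$ for every modification. By Theorem 1, the optimum is the least size of a set $W$ such that $G[W]$ has vertex cover number at least $k$. For nonempty $W$, this number is at most $|W|-1$, with equality exactly for cliques. So a solution of cost at most $k+1$ exists if and only if $G$ has a clique on $k+1$ vertices.

For the arc version, take the split digraph, give the arcs $u^+v^-$ fixed weight $2$, and let $F_0$ consist of all arcs. $\square$

## 3. POLYNOMIAL SOLVABILITY FOR FIXED k

### 3.1. Structural Properties of Optimal Solutions

We first show that a minimal solution of $(S_k)$ is a union of boundedly many paths. Given vertex sets $X_1,\dots,X_j$ and $Y_1,\dots,Y_j$, a *skew cut* of a digraph $G$ is an arc set $S$ such that $G-S$ has no path from $X_i$ to $Y_{i'}$ with $i'\le i$.

**Lemma 4.** *Let $b\ge0$ be an integer. If $G$ has no skew cut of size at most $b$, then the same holds for a spanning subdigraph whose arc set is a union of at most $(b+1)2^{j(2b+1)+1}$ paths.*

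*Proof.* We construct the subdigraph recursively. The hypothesis implies $j\ge1$. Put $Y=Y_1\cup\dots\cup Y_j$. Let $\lambda$ be the maximum number of arc-disjoint paths from $X_j$ to $Y$, with $\lambda=\infty$ if these sets intersect.

If $\lambda=\infty$, take no arcs. If $b<\lambda<\infty$, take $b+1$ of the paths. If $\lambda=0$, the requirement on $X_j$ is void, and we recurse on the first $j-1$ pairs.

Suppose that $1\le\lambda\le b$. Let $R$ be the largest source side of a minimum cut between $X_j$ and $Y$. By submodularity it contains all other such sides. Choose an arc $e=uv$ leaving $R$, and form three arc sets.

- $H_0$ is the union of $\lambda$ arc-disjoint paths from $X_j$ to $Y$. It contains every arc leaving $R$.
- $H_1$ is obtained recursively for $G-e$ and the bound $b-1$. Here the number of paths drops to $\lambda-1$.
- $H_2$ is obtained recursively for $G$ and $b$, with $X_j$ replaced by $X_j\cup\{v\}$. Here the number of paths exceeds $\lambda$, by the choice of $R$.

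Both recursive instances satisfy the hypothesis of the lemma. Put $H=H_0\cup H_1\cup H_2$, and suppose that $S$ is a skew cut of $H$ with $|S|\le b$.

Let $\delta(W)$ denote the set of arcs of $H$ leaving $W$. Let $Q$ be the set of vertices reachable from $X_j$ in $H-S$. Then $Q\cap Y=\emptyset$ and $\delta(Q)\subseteq S$. Since $H\supseteq H_0$, we have $|\delta(Q\cap R)|\ge\lambda=|\delta(R)|$. Submodularity gives $|\delta(Q\cup R)|\le|\delta(Q)|$. Thus
$$S'=(S\setminus\delta(Q))\cup\delta(Q\cup R)$$
has at most $b$ arcs. A path of $H-S'$ that ends in $Y$ avoids $Q\cup R$, so it is also a path of $H-S$. Hence $S'$ is a skew cut of $H$.

If $e\in S'$, then $S'\cap H_1$ is a skew cut of $H_1$ of size at most $b-1$. If $e\notin S'$, then $v\in Q\cup R$, and $S'\cap H_2$ is a skew cut of $H_2$ for the enlarged set $X_j$. Both cases are impossible, so $H$ has the required property.

Every recursive call decreases $j$, or keeps $j$ and decreases $2b-\lambda$. The latter number lies in $[0,2b]$ whenever a further call is made, and $b$ never increases. The recursion tree is therefore binary of depth at most $j(2b+1)$. Each node contributes at most $b+1$ paths. $\square$

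**Proposition 5.** *Every inclusion-minimal arc set $H$ with $\tau(H)\ge k$ is a union of at most*
$$\rho(k):=k+k^2\,k!\,4^{k^2}$$
*paths, not necessarily disjoint.*

*Proof.* By minimality, $H$ has a feedback arc set $S_0$ of size exactly $k$. Put $G=H-S_0$. For a nonempty list $\sigma=(e_1,\dots,e_j)$ of distinct arcs of $S_0$, let $X_i$ consist of the head of $e_i$ and $Y_i$ of its tail.

Suppose that $G$ has a skew cut $S$ with $|S|\le j-1$. Delete from $H$ the set $S$ and the $k-j$ arcs of $S_0$ outside $\sigma$. Some cycle survives, and it uses an arc of $\sigma$. Let $e_i$ be such an arc with the largest index. The next arc of $\sigma$ on the cycle, possibly $e_i$ itself, has index $i'\le i$. This gives a path from $X_i$ to $Y_{i'}$ in $G-S$, a contradiction.

We can therefore apply Lemma 4 with $b=j-1$ and obtain $H_\sigma\subseteq G$. Put $H'=S_0\cup\bigcup_\sigma H_\sigma$. There are at most $k\cdot k!$ lists, and each contributes at most $k4^{k^2}$ paths. So $H'$ is a union of at most $\rho(k)$ paths.

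Suppose that $H'$ has a feedback arc set $S$ with $|S|<k$. Then $j=|S_0\setminus S|\ge1$ and $|S\setminus S_0|\le j-1$. Take a topological order of $H'-S$, and let $\sigma$ list $S_0\setminus S$ in the order of the tails. For $i'\le i$, the tail of $e_{i'}$ strictly precedes the head of $e_i$. Thus $S\cap H_\sigma$ is a skew cut of $H_\sigma$ of size at most $j-1$, a contradiction. Hence $\tau(H')\ge k$, and $H'=H$ by minimality. $\square$

The next lemma says that if large feedback number is expensive, then the cheap cycles have a small fractional cover.

**Lemma 6.** *Let $h\ge1$ be an integer and $L>0$. Call a cycle $Z$ cheap if $\gamma(Z)\le L$. At least one of the following holds.*

*(i) There is an arc set $H$ with $\tau(H)\ge h$ and $\gamma(H)\le3h^2L$.*

*(ii) There is $x:A\to\mathbb R_{\ge0}$ with $x(A)\le3h^6$ and $x(Z)\ge1$ for every cheap cycle $Z$.*

*Proof.* Suppose that both fail. Then there are no $h$ arc-disjoint cheap cycles. By linear programming duality, the cheap cycles can be given nonnegative masses of total more than $3h^6$, such that the cycles through any one arc have mass at most $1$. In particular, $h\ge2$.

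Take a maximal family of arc-disjoint cheap cycles. It has fewer than $h$ members, and every cheap cycle shares an arc with one of them. So some member $Z_0$ shares an arc with cheap cycles of total mass more than $3h^5$. Assign to each of these cycles a *base*, namely the tail of an arc that it shares with $Z_0$. Each vertex of $Z_0$ is the base of mass at most $1$.

Going once around $Z_0$, we can cut off disjoint consecutive intervals of vertices $V_1,\dots,V_{h^2}$, each carrying the bases of mass between $2h^3$ and $2h^3+1$. Independently for each $i$, choose a random cycle $Z_i$ with base in $V_i$, with probability proportional to its mass. Then
$$\Pr(e\in Z_i)\le\frac1{2h^3}\qquad\text{for every arc }e.$$

Divide the indices into $h$ blocks of $h$ consecutive indices, and fix a block. Its $h$ cycles are never pairwise arc-disjoint. Hence it contains indices $i<j$ such that $Z_i$ and $Z_j$ share an arc with probability at least $1/h^2$. Condition on this event. Follow $Z_j$ from its base to a common vertex, follow $Z_i$ from there to its base, and shorten this walk to a path. The resulting random path goes from $V_j$ to $V_i$ and costs at most $2L$. It uses any given arc with probability at most
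$$h^2\cdot\frac2{2h^3}=\frac1h.$$

Multiplying its expected incidence vector by $h$ gives a flow of value $h$ from $V_j$ to $V_i$ that respects unit capacities and costs at most $2hL$. By the integrality of minimum-cost flows, there are $h$ arc-disjoint paths from $V_j$ to $V_i$ of total cost at most $2hL$.

Let $H$ consist of $Z_0$ and these paths for all blocks. Then $\gamma(H)\le L+2h^2L\le3h^2L$. Delete fewer than $h$ arcs from $H$. The subpaths of $Z_0$ spanned by the blocks are disjoint, so one of them survives. One of the $h$ paths of that block also survives. It leads from $V_j$ back to $V_i$, and the surviving subpath of $Z_0$ completes it to a closed walk. Thus $\tau(H)\ge h$, and (i) holds after all. $\square$

Let $\Gamma_h$ denote the optimal value of $(S_h)$, with $\Gamma_h=\infty$ if that problem is infeasible.

**Proposition 7.** *Given $h$ and positive costs $\gamma$, one can compute in polynomial time positive integer lengths $\ell$ such that*

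*(i) $\ell(Z)\ge m$ for every cycle $Z$;*

*(ii) $\ell(H)\le8h^6m$ for every arc set $H$ with $\gamma(H)\le\Gamma_h$.*

*Proof.* Consider the linear program
$$\min\{\mu:\ x(Z)+\mu\gamma(Z)\ge1\text{ for all cycles }Z,\quad x(A)\le3h^6,\quad x\ge0,\ \mu\ge0\}.$$
It is feasible because $\gamma>0$. Its separation problem is a shortest cycle problem with nonnegative lengths, so an optimum $(x^*,\mu^*)$ can be found in polynomial time by the ellipsoid method [19]. Put
$$\ell(e)=1+\lfloor m(x^*(e)+\mu^*\gamma(e))\rfloor.$$
This gives (i).

Let $H$ be nonempty with $\gamma(H)\le\Gamma_h$, and put $L=\gamma(H)/(4h^2)$. Since $3h^2L<\Gamma_h$, alternative (i) of Lemma 6 is impossible. The vector $x$ of alternative (ii) makes $(x,1/L)$ feasible. Therefore $\mu^*\gamma(H)\le4h^2$, and
$$\ell(H)\le m+m(3h^6+4h^2)\le8h^6m.\qquad\square$$

The fractional cover cannot be replaced by deleting boundedly many arcs.

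**Example 8.** *Take a cycle of $n=d^2$ arcs of cost $0$, where $d\geq2$, and add $d$ parallel copies of cost $1$ to each arc. A subdigraph with feedback number at least $2$ needs two arcs at every position, so $\Gamma_2=d^2$. After any $d$ arcs are deleted, a cycle of cost at most $d$ remains. On the other hand, put $x=1/n$ on the arcs of cost $0$, $x=0$ elsewhere, and $\mu=1/n$. Under $x+\mu\gamma$, every cycle has length $1$, and an optimal solution has length $2$.*

From now on, let $\ell$ be positive integer lengths and let $g$ be a positive integer such that every cycle has length at least $g$. Then every closed walk with at least one arc also has length at least $g$. Write $\operatorname{dist}$ for the directed distance under $\ell$.

A *ball* is a set $B(v,r)=\{u:\operatorname{dist}(v,u)<r\}$ with $r>0$. There are at most $n^2$ distinct balls. A list of balls partitions $V$ into *cells*: two vertices lie in the same cell if they belong to the same balls of the list.

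**Proposition 9.** *Let $P_1,\dots,P_\rho$ be paths, not necessarily disjoint, with $\sum_i\ell(P_i)\le\beta g$, where $\rho$ and $\beta$ are positive integers. Put $N=\rho+3\beta$. There are at most $N^2$ balls and a set $\Lambda$ of at most $4N^3$ arcs of these paths with the following properties.*

*(i) Deleting $\Lambda$ breaks the paths into at most $4N^4$ subpaths, called pieces.*

*(ii) Every piece lies in one cell.*

*(iii) In each cell, the lengths of the pieces add up to less than $g$.*

*Proof.* A path $P$ can be broken into at most $1+\ell(P)/\alpha$ subpaths of length less than $\alpha$. Indeed, scan $P$ and remove an arc whenever the current subpath would reach length $\alpha$ with it.

Apply this to each $P_i$ with $\alpha=g/3$. We obtain at most $N$ subpaths, called *strands*. Apply it to each strand with $\alpha=g/N$. Each strand gives at most $N$ subpaths, called *segments*.

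For each segment, with first vertex $v$, we take one ball $B(v,r)$ with $g/3\le r\le2g/3$. This ball contains $v$ and all later vertices of the same strand. An earlier vertex $u$ of the strand satisfies
$$\operatorname{dist}(v,u)\ge g-\operatorname{dist}(u,v)>2g/3,$$
so it lies outside the ball. Consequently, no cell meets two segments of one strand. The segments that meet a given cell thus have total length less than $N\cdot g/N=g$.

It remains to choose the radii. If $r$ is uniform in $[g/3,2g/3]$, an arc $e$ leaves $B(v,r)$ with probability at most $3\ell(e)/g$, by the triangle inequality. We can therefore fix $r$ so that the strands leave the ball at most $N$ times in total. Entries and exits alternate along a strand, so the strands enter the ball at most $2N$ times.

Remove from each segment all arcs that enter or leave one of the balls. This produces at most $N^2+3N^3\le4N^3$ subpaths, which satisfy (ii) and (iii). Let $\Lambda$ be the set of arcs removed at any stage from any $P_i$. Each removal increased the number of subpaths by one, so $|\Lambda|<4N^3$. Deleting $\Lambda$ from all the paths preserves (ii) and (iii) and leaves at most $\rho(1+|\Lambda|)\le4N^4$ pieces. $\square$

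### 3.2. Solution Approach

We solve $(S_k)$ in three steps.

**Step 1:** Compute the auxiliary lengths.

Scale the costs to integers and replace each $\gamma(e)$ by $(m+1)\gamma(e)+1$. An optimum for these positive costs is inclusion-minimal and is also optimal for the original costs. Compute $\ell$ by Proposition 7 with $h=k$, and put
$$g=m,\qquad\rho=\rho(k),\qquad\beta=8k^6\rho,\qquad N=\rho+3\beta.$$
By Propositions 5 and 7, an optimal solution is a union of at most $\rho$ paths whose lengths add up to at most $\beta g$.

**Step 2:** Enumerate the possible outlines of a solution.

A *frame* consists of

- a list of at most $N^2$ balls;
- triples $(s_i,f_i,r_i)$ for $i=1,\dots,z$, with $z\le4N^4$, where $s_i$ and $f_i$ are vertices of a common cell $U_i$ and $r_i$ is a nonnegative integer;
- a set $\Lambda$ of at most $4N^3$ arcs, each leading from some $f_i$ to some $s_j$.

We require that, in each cell, the numbers $r_i$ add up to less than $g$. There are $(n+m+g)^{O(N^4)}$ frames, and we try all of them.

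A *realization* of a frame consists of walks $Q_1,\dots,Q_z$ such that $Q_i$ goes from $s_i$ to $f_i$ inside $U_i$, avoids $\Lambda$, and has length at most $r_i$. The pieces in Proposition 9 realize a frame, with their lengths as the numbers $r_i$. Hence an optimal solution has the form $\Lambda\cup Q_1\cup\dots\cup Q_z$ for some frame and realization.

**Step 3:** Optimize over the realizations of each frame.

We play a game with $z$ tokens. Token $i$ is initially *active* and stands on $s_i$ with budget $r_i$. A vertex $v$ is *free* if it carries an active token, and every active token on a vertex $u\ne v$ of the same cell has current budget less than $\operatorname{dist}(u,v)$.

A move chooses a free vertex $v$ and *clears* it. This means that every active token $i$ on $v$ does one of two things:

- it retires and stays on $v$, which is allowed only if $v=f_i$;
- it traverses an arc $e\notin\Lambda$ from $v$ to a vertex of $U_i$ and pays $\ell(e)$ from its budget, which must remain nonnegative.

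A play is *complete* when all tokens have retired. The rules do not refer to earlier positions. The next lemma shows that they nevertheless keep the tokens from returning to a cleared vertex.

**Lemma 10.** *After a vertex has been cleared, no token enters it. The walks traced in a complete play form a realization, and every realization arises from a complete play.*

*Proof.* Consider the moment when $v$ is cleared. Retired tokens do not move, and tokens of other cells never enter the cell of $v$. An active token elsewhere in this cell has too small a budget to reach $v$. A token that leaves $v$ needs length at least $g$ to return, and its budget is less than $g$. This proves the first statement. The second follows from the rules.

Given a realization, let each token follow its walk and retire at the end. It suffices to show that a cell containing an active token has a free vertex. Suppose not. Then for each vertex $v$ of the cell that carries an active token, some active token on another vertex $u$ of the cell has budget at least $\operatorname{dist}(u,v)$.

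Following this relation backwards, we find distinct vertices $u_1,\dots,u_d$, with $d\ge2$, such that a token on $u_a$ has budget at least $\operatorname{dist}(u_a,u_{a+1})$, where $u_{d+1}=u_1$. These tokens are distinct and lie in one cell, so their budgets add up to less than $g$. We obtain a closed walk of length less than $g$, a contradiction. $\square$

By Lemma 10, each vertex is cleared at most once. All tokens that use a given arc therefore do so in the same move. Moreover, in a complete play the head of a traversed arc is cleared after its tail, so the traversed arcs form an acyclic digraph.

We next record enough information to test the feedback number. At any stage, let $G$ be the set of arcs traversed so far, and let $u_j$ be the position of token $j$, whether active or retired. For $S\subseteq G$, put
$$R_S=\{(i,j):u_j\text{ is reachable from }s_i\text{ in }G-S\}.$$
The *signature* of the play is
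$$\Sigma=\{(|S|,R_S):S\subseteq G,\ |S|<k\}.$$
There are at most $2^{k2^{z^2}}$ possible signatures.

**Lemma 11.** *The signature after a move can be computed from the previous signature, the token positions and the move. For a complete play, the signature and the frame determine whether $\tau(G\cup\Lambda)\ge k$.*

*Proof.* Suppose that a move clears $v$ and traverses the arc set $M$. By Lemma 10, $M$ is disjoint from $G$, and no head of an arc of $M$ has been cleared. These heads have no outgoing arcs in $G\cup M$.

Let $S\subseteq G$ and $M'\subseteq M$. A vertex $u$ is thus reachable from $s_i$ in $(G\cup M)-(S\cup M')$ exactly when

- $u$ is reachable from $s_i$ in $G-S$, or
- $v$ is reachable from $s_i$ in $G-S$, and $M\setminus M'$ contains an arc from $v$ to $u$.

A token position $u$ after the move either carried a token before the move or had never been visited, since a vertex loses tokens only when it is cleared. In the first case, $R_S$ tells whether $u$ is reachable from $s_i$ in $G-S$. In the second case, it is not reachable. The relation $R_S$ also tells whether $v$ is reachable. Hence $R_{S\cup M'}$ is determined by $R_S$, $M'$, the positions and the move. Running through the old signature and all $M'$ gives the new signature.

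At the end of a complete play, $G$ is acyclic and disjoint from $\Lambda$. For $S\subseteq G$ and $S'\subseteq\Lambda$, form an auxiliary digraph with vertex set $\Lambda\setminus S'$. It has an arc from $e$ to $e'$, possibly a loop, if the tail of $e'$ is reachable from the head of $e$ in $G-S$. This digraph has a cycle exactly when $(G\cup\Lambda)-(S\cup S')$ has one. It is determined by $R_S$ and $S'$, because each head is some $s_i$ and each tail is some $f_j=u_j$. We can therefore test all deletions with $|S|+|S'|<k$. $\square$

A *state* records the signature and, for each token, its position, its budget and whether it is active. There are at most $(2ng)^z2^{k2^{z^2}}$ states and at most $z(m+1)^z$ moves from each. A move that traverses the arc set $M$ is given cost $\gamma(M)$. Since different moves traverse disjoint arc sets, the cost of a play is exactly $\gamma(G)$.

One shortest path computation on the states now gives a cheapest complete play with $\tau(G\cup\Lambda)\ge k$, if there is one. We return the cheapest set $G\cup\Lambda$ over all frames.

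**Theorem 12.** *For every fixed $k$, problem $(S_k)$ and both versions of the inverse $k$-max feedback set problem can be solved in polynomial time on arbitrary digraphs. On an input of size $I$, the time is $f(k)\,I^{2^{O(k^2)}}$ for a computable function $f$.*

*Proof.* By Lemma 11, every set produced in Step 3 is feasible. If the problem is feasible, Steps 1 and 2 and Lemma 10 show that an optimal solution equals $G\cup\Lambda$ for a complete play of some frame. So the returned set is optimal, and no set is returned exactly when the problem is infeasible. The time bound follows from $N=2^{O(k^2)}$ and the numbers of frames, states and moves. Proposition 2 transfers the result to the inverse problem. $\square$

By Theorem 3, the exponent cannot be made independent of $k$ unless $FPT=W[1]$.

### 3.3. Disjoint Cycles and Disjoint Paths

The game can enforce disjointness directly. Given pairs $(a_1,b_1),\dots,(a_k,b_k)$, a *linkage* is a family of arc-disjoint paths from $a_i$ to $b_i$, for $i=1,\dots,k$.

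**Proposition 13.** *Fix positive integers $k$ and $\beta$. Suppose that we are given $k$ terminal pairs, costs $\gamma\ge0$, and positive integer lengths $\ell$ under which every cycle has length at least $g$. There is an algorithm, polynomial in the input size and $g$, that outputs a linkage or nothing. If some linkage has total length at most $\beta g$, the algorithm outputs a linkage that costs no more than it.*

*Proof.* Enumerate the frames with $N=k+3\beta$. Keep a frame if its tokens and the arcs of $\Lambda$ can be arranged, each exactly once, in $k$ alternating sequences with the following properties. Sequence $i$ begins with a token that starts at $a_i$ and ends with a token whose target is $b_i$. Each arc in it leads from the target of the preceding token to the start of the next one. Only boundedly many arrangements have to be checked.

For each frame kept, play the game without signatures, and forbid moves in which two tokens take the same arc. By Lemma 10, the complete plays give exactly the realizations with arc-disjoint walks. Find a cheapest one by a shortest path computation. Joining its walks by the arcs of $\Lambda$ gives $k$ arc-disjoint walks between the terminal pairs, and these contain a linkage of no greater cost. Output the cheapest linkage found.

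By Proposition 9, every linkage of total length at most $\beta g$ arises from an arc-disjoint realization of a frame that is kept. $\square$

**Shortest disjoint cycles**

We use the theorem of Reed, Robertson, Seymour and Thomas [13]: for every $k$ there is an integer $h(k)$ such that every digraph has $k$ vertex-disjoint cycles or a set of fewer than $h(k)$ vertices meeting all cycles.

The cycles of the line digraph of $H$ are the closed trails of $H$, and every closed trail contains a cycle. Applied to line digraphs, the theorem therefore shows that every arc set $H$ with $\tau(H)\ge h(k)$ contains $k$ arc-disjoint cycles.

**Theorem 14.** *For every fixed $k$, there is a polynomial-time algorithm that, given a digraph with nonnegative arc costs, finds $k$ vertex-disjoint cycles of minimum total cost or reports that there are no $k$ such cycles. The same holds for arc-disjoint cycles.*

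*Proof.* By passing to the split digraph, with cost zero on the vertex arcs, it suffices to treat arc-disjoint cycles. Make the costs positive as in Step 1. Compute $\ell$ by Proposition 7 with $h=h(k)$.

Suppose that a solution exists, and let $H$ be the union of an optimal one. Every arc set with feedback number at least $h$ contains $k$ arc-disjoint cycles, so $\gamma(H)\le\Gamma_h$. Hence $\ell(H)\le8h^6m$.

For each choice of distinct arcs $e_1,\dots,e_k$, delete these arcs, and let $a_i$ and $b_i$ be the head and the tail of $e_i$. Apply Proposition 13 with $g=m$ and $\beta=8h^6$. Every linkage returned is completed by the $e_i$ to $k$ arc-disjoint cycles. When one $e_i$ is chosen on each optimal cycle, the result costs at most $\gamma(H)$. The cheapest result over all choices is therefore optimal. $\square$

**Disjoint paths of bounded length relative to the girth**

The last result extends the acyclic case of [15]. Let $g_0$ be the minimum cost of a cycle, with $g_0=\infty$ for an acyclic digraph.

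**Corollary 15.** *Fix positive integers $k$ and $\beta$. In a digraph with positive arc costs, a cheapest family of $k$ vertex-disjoint, or arc-disjoint, paths between given terminal pairs can be found in polynomial time, provided that such a family exists and its minimum total cost is at most $\beta g_0$.*

*Proof.* In the vertex-disjoint case, pass to the split digraph, with cost zero on the vertex arcs and terminals $a_i^-$ and $b_i^+$. This does not change $g_0$. With $m$ the current number of arcs, put $\ell(e)=1+\lfloor m\gamma(e)/g_0\rfloor$, so that $\ell\equiv1$ if $g_0=\infty$. Every cycle has length at least $m$, and an optimal linkage has length at most $(\beta+1)m$. Proposition 13 applies. $\square$

## 4. CONCLUSIONS

For every fixed $k$, the inverse $k$-max problem is polynomially solvable over the feedback arc sets and the feedback vertex sets of any digraph, and it is $W[1]$-hard with parameter $k$. The same approach finds, for fixed $k$ and nonnegative costs, $k$ disjoint directed cycles of minimum total cost.

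The exponents obtained are large. They are $2^{O(k^2)}$ for the inverse problem and polynomial in $h(k)$ for disjoint cycles. It remains to determine whether either problem can be solved with an exponent linear in $k$. For the inverse problem, a polynomial bound on the number of paths in Proposition 5 would already give an exponent polynomial in $k$.
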